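# Random and Tuned Ising Positional Encodings for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum positional encodings avoid the cost of training a quantum circuit by drawing its parameters at random. We ask what is lost by this choice when the number of shots is fixed. For the layered Ising encoding, at any fixed depth and precision, we prove that each correlator is approximated in mean square over the parameters by one of finitely many functions, uniformly over all graphs. A first-order formula selects the function, which can be found classically in linear time. No degree bound or noise is assumed, and all gates of a layer share one angle. In contrast, two layers with one explicit parameter vector separate graphs beyond every level of the Weisfeiler–Leman hierarchy with constantly many shots. The main tool is a Littlewood–Offord theorem for globally driven Ising states.

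## 1 Introduction

Positional encodings supply graph transformers with structural information that attention cannot see by itself. Thabet et al. (2024) obtain such encodings from the correlators of a quantum system whose interactions follow the graph. In their Ising construction, $p$ layers of Ising evolution alternate with global rotations, and the parameters may be drawn at random instead of being trained. They observe that two layers separate some strongly regular graphs (SRGs). They also note that $O(\varepsilon^{-2})$ shots estimate a correlator to precision $\varepsilon$, whereas the cost of the $k$-dimensional Weisfeiler–Leman test ($k$-WL) grows like $n^k$. This suggests an advantage on graphs that require large $k$.

That suggestion combines two economies, no training and few shots. We ask whether they are compatible: **can a random Ising encoding of fixed depth exceed every level of the WL hierarchy at a fixed precision?**

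For bounded degree, light cones give a negative answer. In general, the light cone of a two-layer correlator can be the whole graph. We show that the answer is nevertheless negative at every depth, and that it becomes positive at depth two if the parameters are tuned.

Section 2 reviews earlier work. Section 3 defines the encoding and a classical approximation of it. Section 4 states the results, which are proved in Appendix A.

## 2 Related works and contributions

### 2.1 Expressivity of quantum graph features

Szegedy (2019) studied energies of the quantum approximate optimization algorithm (QAOA) at random angles as graph invariants. He found numerically that their gaps can be very small. Beasley and Montanaro (2026) extended these experiments to correlation matrices. Djellabi and Henry (2026) proved that transverse-field Ising dynamics separates non-isomorphic connected graphs, starting from Haar-random automorphism-invariant states. Their shot count depends on an instance-dependent gap.

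The graphs of Cai, Fürer and Immerman (1992) have been studied with multi-particle walks (Kasture et al., 2025) and with quantum networks whose WL level grows with the particle number (Raj et al., 2026). Castro-Silva, Gur and Strelchuk (2025) separated symmetric quantum circuits from symmetric classical ones, using polynomial-size circuits designed for XOR-SAT.

### 2.2 Classical simulation of correlators

Exact evaluation of QAOA expectations is #P-hard at depth two (Hadfield, 2026). Additive estimation at depth two is efficient on bipartite and on minor-free graphs (Bravyi et al., 2021).

The closest result to ours is that of Angrisani et al. (2024), who prove that truncated Pauli propagation succeeds on average in any architecture. They require each layer to be invariant in law under independent single-qubit rotations, which makes Pauli paths orthogonal. Orthogonality fails when gates share an angle (Fontana et al., 2023). For shared angles, Angrisani et al. give numerical evidence, and Lerch et al. (2024) give guarantees on small patches of parameter space.

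### 2.3 Contributions

We prove an average-case truncation theorem at every fixed depth, on all graphs and over the full parameter range, using only the $2p+1$ global angles as randomness. We then show that the average cannot be replaced by a worst case, even at depth two.

Truncated Heisenberg propagation, classical limits of macroscopic observables, and the pebble-game analysis of Cai–Fürer–Immerman graphs are standard tools. Our tuned construction also borrows two known ideas: breaking symmetry with random bits (Abboud et al., 2021) and reading a Hamming weight through a phase (Høyer and Špalek, 2005). The main new ingredient is Proposition 4.3.

## 3 Methods

### 3.1 The Ising encoding

**The state.** Let $G$ be a simple graph with vertex set $V$, $|V|=n$, adjacency matrix $A$ and neighbourhoods $N(v)$. Put
$$H=\sum_{uv\in E(G)}Z_uZ_v,\qquad R(\theta)=e^{-i\theta\sum_vY_v/2},$$
and define
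$$\psi_0=R(\theta_0)|0\cdots0\rangle,\qquad \varphi_j=e^{-it_jH}\psi_{j-1},\qquad \psi_j=R(\theta_j)\varphi_j\quad(1\le j\le p).$$
This is the state of Thabet et al. (2024, Section 3.1), with the mixing angles rescaled by 2. We use $R^\dagger ZR=Z\cos\theta-X\sin\theta$ and $R^\dagger XR=X\cos\theta+Z\sin\theta$.

**The correlators.** The encoding consists of $C^G_{uv}=\langle\psi_p|Z_uZ_v|\psi_p\rangle$ for $u\ne v$ and $C^G_{uu}=\langle\psi_p|Z_u|\psi_p\rangle$. These are functions of $\boldsymbol\theta=(\theta_0,t_1,\theta_1,\dots,t_p,\theta_p)$. The notations $\mathbb E$ and $\|\cdot\|_{L^2}$ refer to independent uniform parameters in $[0,2\pi)$.

**The WL test.** We use the folklore convention, with $k\ge2$. Two triples $(G,u,v)$ and $(G',u',v')$ are *$k$-WL-equivalent* if they satisfy the same formulas of first-order logic with counting and $k+1$ variables. Equivalently, Duplicator wins the bijective $(k+1)$-pebble game started from these pairs (Cai et al., 1992; Hella, 1996).

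### 3.2 The truncated encoding

For $c\in\mathbb Z^V$, write $c\cdot Z=\sum_vc_vZ_v$, and let $\|c\|_0$ be the size of the support of $c$.

A *monomial* on $S\subseteq V$ is a product $Q=\prod_{v\in S}Q_v$ with $Q_v\in\{\sigma_v^+,\sigma_v^-,Z_v\}$, where $\sigma^\pm=(X\pm iY)/2$. Its *charge* $\delta\in\{0,\pm1\}^V$ equals $\pm1$ where $Q_v=\sigma_v^\pm$, and $0$ elsewhere. Its *spread* is $\|A\delta\|_0$. The monomial changes a spin configuration $z$ into $z+2\delta$ or annihilates it, and $H(z)=\frac12z^{\mathsf T}Az$. Hence
$$e^{itH}Qe^{-itH}=e^{2it\,\delta^{\mathsf T}A\delta}\;Q\;e^{2it\,(A\delta)\cdot Z}.\tag{1}$$

Fix thresholds $K_p,\dots,K_1$, and let $O_p$ be the observable defining $C^G_{uv}$. Obtain $O_{j-1}$ from $O_j$ as follows:

1. Expand $R(\theta_j)^\dagger O_jR(\theta_j)$ in monomials.
2. Discard those of spread greater than $K_j$.
3. Apply (1) with $t=t_j$ to the others.

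The *truncated encoding* is $\widetilde C^G_{uv}=\langle\psi_0|O_0|\psi_0\rangle$. Vertices of large degree still matter: if $N(u)=N(v)$, then $\sigma_u^+\sigma_v^-$ has spread zero.

## 4 Theory

### 4.1 Random parameters and the WL test

**Theorem 4.1.** *For every $p$ and $\varepsilon>0$, there are finitely many trigonometric polynomials $f_i(\boldsymbol\theta)$ and first-order formulas $\Phi_i(x,y)$ in the language of graphs with the following property. For every graph $G$ and all $u,v\in V$, exactly one $\Phi_i(u,v)$ holds, and*
$$\|C^G_{uv}-f_i\|_{L^2}\le\varepsilon .$$
*The polynomial $f_i$ is a truncated encoding, and is computable from the adjacency matrix in time $O_{p,\varepsilon}(n)$.*

Thus the correlators of all graphs together form a precompact subset of $L^2$. The formulas need neither counting nor iteration, so the approximation is in particular a $k$-WL invariant for some $k=k(p,\varepsilon)$.

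**Corollary 4.2.** *Fix $p$, a number of shots $n_s$, and $\eta>0$. Draw $\boldsymbol\theta$ at random and record it together with $n_s$ measurements of $(Z_u,Z_v)$. There is $k$ such that, for any two $k$-WL-equivalent triples, the laws of this record are within $\eta$ in total variation.*

By (1), a monomial of large spread acquires a phase given by a long linear form in the spins. It can be discarded if that form is unlikely to take any one value. Let $\Pi_m$ be the spectral projection of $c\cdot Z$ at $m$, and define the collision probability
$$\rho(c,\psi)=\sum_m\|\Pi_m\psi\|^4=\frac1{2\pi}\int_0^{2\pi}|\langle\psi|e^{i\tau c\cdot Z}|\psi\rangle|^2\,d\tau .$$
Note that $\rho(c,\psi)\le\max_m\|\Pi_m\psi\|^2$.

**Proposition 4.3.** *For all $j\ge0$, $B\ge1$ and $\varepsilon>0$, there is $K$ such that $\mathbb E\,\rho(c,\psi_j)\le\varepsilon$ for every graph and every $c\in\{-B,\dots,B\}^V$ with $\|c\|_0\ge K$.*

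For independent spins this is the Littlewood–Offord phenomenon (Erdős, 1945). For entangled spins a random global rotation does not suffice, since a singlet has $\sum_vZ_v=0$ in every rotated basis. The proof shows that no graph can produce such cancellations on a substantial set of parameters.

That proof uses compactness. At depth two, the depth tested by Thabet et al., we also obtain a rate.

**Proposition 4.4.** *For $p=2$, any two $k$-WL-equivalent triples satisfy $\|C^G_{uv}-C^{G'}_{u'v'}\|_{L^2}=O(k^{-1/24})$, with an absolute implied constant.*

### 4.2 Random parameters on SRGs

An SRG is *primitive* if it and its complement are connected. On large primitive SRGs, the approximation does not depend on the graph.

**Corollary 4.5.** *Fix $p$. Uniformly over primitive SRGs with $n\to\infty$ and over $u\ne v$,*
$$C^G_{uu}\to\prod_{j=0}^p\cos\theta_j,\qquad C^G_{uv}\to\prod_{j=0}^p\cos^2\theta_j\qquad\text{in }L^2 .$$

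In the limit, an entry of the encoding does not even reveal whether $u$ and $v$ are adjacent.

### 4.3 Tuned parameters

At depth one, (1) shows that $C^G_{uv}$ depends only on the adjacency of $u$ and $v$, their degrees, and their number of common neighbours. It is therefore determined by 2-WL for all parameters. One more layer removes every such bound.

**Theorem 4.6.** *Let $p=2$ and $\boldsymbol\theta^*=(\frac\pi2,\frac\pi4,\frac\pi2,\sqrt2\,\pi,\frac\pi2)$. For every $k\ge2$ and $0<\varepsilon<\frac12$, there are $k$-WL-equivalent triples $(G,u,v)$ and $(G',u',v')$, with $G,G'$ bipartite on $O(k^8/\varepsilon^7)$ vertices, such that*
$$0\le C^G_{uv}(\boldsymbol\theta^*)\le\varepsilon,\qquad C^{G'}_{u'v'}(\boldsymbol\theta^*)\ge1-\varepsilon .$$

For $\varepsilon=1/4$, a number of shots independent of $k$ distinguishes the two triples.

### 4.4 Discussion

The difference of the two correlators in Theorem 4.6 is a nonzero trigonometric polynomial. In exact arithmetic, random parameters therefore separate these triples almost surely. The loss caused by random parameters appears only at finite precision.

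By absolute continuity, Theorem 4.1 also gives approximation in probability under any fixed parameter distribution with a density. This includes $\boldsymbol\theta^*$ perturbed by a continuous calibration error of any fixed size.

The results have the following limits.

- Theorem 4.1 concerns fixed depth and precision, and we give no explicit constants for $p\ge3$.
- It controls each entry, and hence averages of entries. It does not control the largest error in the matrix.
- It does not cover standard QAOA, whose initial state is an eigenstate of the mixer.
- Theorem 4.6 is a separation from WL only. Its correlators can be estimated classically by Lemma A.4.

## 5 Conclusion

At fixed depth and precision, a randomly parameterized Ising correlator is a first-order feature of the graph, computable in linear time. Two tuned layers exceed every level of the WL hierarchy. An advantage over high-order WL from individual correlators therefore requires tuned parameters, growing depth, or a growing number of shots. It remains open whether the WL level in Theorem 4.1 is polynomial in $1/\varepsilon$ at every fixed depth, as it is at depth two.

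## References

- Abboud, Ceylan, Grohe, Lukasiewicz (2021). The surprising power of graph neural networks with random node initialization. IJCAI.
- Angrisani, Schmidhuber, Rudolph, Cerezo, Holmes, Huang (2024). Classically estimating observables of noiseless quantum circuits. arXiv:2409.01706.
- Beasley, Montanaro (2026). Testing graph isomorphism using simple quantum circuits. arXiv:2610.19962.
- Bravyi, Gosset, Grier, Schaeffer (2021). Classical algorithms for Forrelation. arXiv:2102.06963.
- Cai, Fürer, Immerman (1992). An optimal lower bound on the number of variables for graph identification. Combinatorica 12.
- Castro-Silva, Gur, Strelchuk (2025). Symmetric quantum computation. arXiv:2501.01214.
- Dawar, Richerby (2007). The power of counting logics on restricted classes of finite structures. CSL.
- Djellabi, Henry (2026). On the expressive power of the transverse-field Ising model for graph learning. arXiv:2608.17750.
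- Erdős (1945). On a lemma of Littlewood and Offord. Bull. AMS 51.
- Fontana, Rudolph, Duncan, Rungger, Cîrstoiu (2023). Classical simulations of noisy variational quantum circuits. arXiv:2306.05400.
- Hadfield (2026). Evaluating QAOA expectation values can be as hard as counting optimal solutions. arXiv:2608.11385.
- Hella (1996). Logical hierarchies in PTIME. Inform. and Comput. 129.
- Høyer, Špalek (2005). Quantum fan-out is powerful. Theory of Computing 1.
- Kasture, Acheche, Henriet, Henry (2025). Multiparticle quantum walks for distinguishing hard graphs. arXiv:2501.03683.
- Lerch et al. (2024). Efficient quantum-enhanced classical simulation for patches of quantum landscapes. arXiv:2411.19896.
- Lévy (1931). Sur les séries dont les termes sont des variables éventuelles indépendantes. Studia Math. 3.
- Raj et al. (2026). Scalable message-passing quantum graph neural networks in the Weisfeiler–Leman hierarchy. arXiv:2606.26873.
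- Seymour, Thomas (1993). Graph searching and a min-max theorem for tree-width. J. Combin. Theory B 58.
- Szegedy (2019). What do QAOA energies reveal about graphs? arXiv:1912.12277.
- Thabet, Djellabi, Sokolov, Kasture, Henry, Henriet (2024). Quantum positional encodings for graph neural networks. ICML; arXiv:2406.06547.

## A Theory

Write $\mathrm{AC}(j)$ for Proposition 4.3 at a given $j$, for all $B$ and $\varepsilon$. Put $d(u,v)=|N(u)\triangle N(v)|$, which is a pseudometric on $V$.

### A.1 Dephasing

**Lemma A.1.** *Let $Q$ be a monomial on $S$ with charge $\delta$. Let $c$ be $A\delta$ with its coordinates in $S$ set to zero. Then*
$$\|\langle\varphi_j|Q|\varphi_j\rangle\|_{L^2}\le2^{|S|}\big(\mathbb E\,\rho(c,\psi_{j-1})\big)^{1/2}.$$
*Under $\mathrm{AC}(j-1)$, the left side therefore tends to zero as the spread tends to infinity, uniformly over graphs and monomials with $|S|$ bounded.*

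*Proof.* Resolve the spins in $S$. By (1), $e^{itH}Qe^{-itH}$ is a sum of $2^{|S|}$ terms, each a scalar phase times $Q'e^{2itc\cdot Z}$. Here $Q'$ is a contraction on $S$ that does not depend on $t$, and it commutes with every $\Pi_m$. For $\psi=\psi_{j-1}$, Parseval's identity gives
$$\mathbb E_t|\langle\psi|Q'e^{2itc\cdot Z}|\psi\rangle|^2=\sum_m|\langle\Pi_m\psi|Q'|\Pi_m\psi\rangle|^2\le\rho(c,\psi).$$
The triangle inequality gives the bound. For the last assertion, the entries of $c$ are bounded by $|S|$, and $\|c\|_0\ge\|A\delta\|_0-|S|$. ∎

**Lemma A.2.** *Assume $\mathrm{AC}(i)$ for $i<j$, and put $r_j=\prod_{i<j}\cos\theta_i$. As $\min(\deg u,\deg v,d(u,v))\to\infty$, the reduced state of $\psi_j$ on $\{u,v\}$ converges in $L^2$, uniformly over graphs, to the product of two states with Bloch vector $r_j(\sin\theta_j,0,\cos\theta_j)$.*

*Proof.* The formula is exact for $\psi_0$. Each Ising layer preserves the diagonal of the reduced state. Its off-diagonal entries after the layer tend to zero by Lemma A.1, because every nonzero charge on $\{u,v\}$ has diverging spread. Apply the next rotation and induct. ∎

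### A.2 Limit laws

We now consider a sequence of graphs, suppress its index, and pass to subsequences freely.

A finite family of operator sequences $T_1,\dots,T_q$ is *macroscopic* if the norms are bounded and all commutators among the $T_i$ and $T_i^\dagger$ tend to zero in norm. Modulo null sequences, such a family generates a commutative C\*-algebra. Consequently, for any sequence of states, the joint moments converge along a subsequence to those of a unique compactly supported probability measure on $\mathbb C^q$. We call it the *limit law*. The spectral measure of a Hermitian polynomial in the family then converges weakly to the corresponding image measure.

We write $\Pr_{\psi_i}$ and $\Pr_{\varphi_i}$ for limit laws in the averaged states $\mathbb E|\psi_i\rangle\langle\psi_i|$ and $\mathbb E|\varphi_i\rangle\langle\varphi_i|$. An operator and its limiting random variable have the same name.

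Suppose that $|c_v|\le B$ for all $v$ and that $s=\|c\|_0\to\infty$. The operators
$$\Lambda_b=\frac1s\Big(\sum_{c_v=b}\sigma_v^+-\sum_{c_v=-b}\sigma_v^-\Big),\qquad1\le b\le B,$$
form a macroscopic family together with $c\cdot Z/s$. They satisfy
$$e^{i\tau c\cdot Z}\Lambda_be^{-i\tau c\cdot Z}=e^{2ib\tau}\Lambda_b,\qquad \frac1s\sum_vc_vX_v=\sum_bb(\Lambda_b+\Lambda_b^\dagger).\tag{2}$$

**Lemma A.3.** *If $j\ge1$ and $\Pr_{\psi_j}(\Lambda_a=0)=0$ for some $a$, then $\mathbb E\,\rho(c,\psi_j)\to0$.*

*Proof.* Fix $\eta>0$, and let $P$ be the spectral projection of $\Lambda_a^\dagger\Lambda_a$ on $[\eta,\infty)$. By (2), it commutes with every $\Pi_m$. We claim that, for $\alpha\notin\pi\mathbb Z$,
$$g(\alpha):=\max_{m,m'}\|\Pi_{m'}R(\alpha)P\Pi_m\|\to0.$$

Otherwise, along a subsequence, there are unit vectors $\xi$ in the range of $P\Pi_m$ with $\|\Pi_{m'}R(\alpha)\xi\|$ bounded below. We may assume that $m/s$ and $m'/s$ converge. In the limit law of $\xi$, the variable $c\cdot Z/s$ is constant and $\Lambda_a\ne0$ almost surely. By (2), this law is invariant under $(\Lambda_b)\mapsto(e^{2ib\tau}\Lambda_b)$.

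The limit law of $R(\alpha)^\dagger(c\cdot Z/s)R(\alpha)$ has an atom at $\lim m'/s$. Since $\sin\alpha\ne0$, (2) shows that $\sum_bb\operatorname{Re}\Lambda_b$ has an atom. But when $\Lambda_a\neq0$, the function
$$\tau\mapsto\sum_bb\operatorname{Re}(e^{2ib\tau}\Lambda_b)$$
is a nonconstant trigonometric polynomial, so it takes each value on a null set. Averaging over $\tau$ and using invariance excludes an atom. This proves the claim.

Now fix $\varphi=\varphi_j$. Let $m(\theta)$ be the least maximizer of $\|\Pi_mR(\theta)\varphi\|$, and consider the projections $E_\theta=R(\theta)^\dagger P\Pi_{m(\theta)}R(\theta)$. Then
$$\rho(c,R(\theta)\varphi)\le\langle\varphi|E_\theta|\varphi\rangle+\|(1-P)R(\theta)\varphi\|^2 .$$
Moreover,
$$\big(\mathbb E_\theta\langle\varphi|E_\theta|\varphi\rangle\big)^2\le\|\mathbb E_\theta E_\theta\varphi\|^2\le\mathbb E_{\theta,\theta'}\|E_{\theta'}E_\theta\|\le\mathbb E_\alpha\, g(\alpha).$$
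The last quantity does not depend on $\varphi$, and tends to zero by dominated convergence. Averaging over the remaining parameters gives
$$\limsup\mathbb E\,\rho(c,\psi_j)\le\Pr\nolimits_{\psi_j}(|\Lambda_a|^2\le\eta).$$
Let $\eta\to0$. ∎

### A.3 Proof of Proposition 4.3

We induct on $j$. If $\mathrm{AC}(j)$ fails, there is a sequence of graphs and vectors $c$ with bounded entries, with $s=\|c\|_0\to\infty$ and $\mathbb E\,\rho(c,\psi_j)$ bounded below. It suffices to find a subsequence on which this expectation tends to zero.

For $j=0$, choose $T$ with $|T|\ge s/(2B)$ on which $c$ is a nonzero constant. The spins are independent, so every atom of $c\cdot Z$ is at most the largest atom of a binomial law with $|T|$ trials. This tends to zero for $\theta_0\notin\pi\mathbb Z$, and dominated convergence applies.

For $j\ge1$ we distinguish three cases. In the first two, we pass to a subset of $T$ and a subsequence so that $c$ equals a fixed $b\ne0$ on $T$.

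**Case 1: many distant neighbourhoods.** Suppose that, along a subsequence, $\operatorname{supp}c$ contains sets $T$ with $|T|\to\infty$ and $\min_{u\ne v\in T}d(u,v)\to\infty$.

Delete a vertex of least degree from $T$. Since $d(u,v)\le\deg u+\deg v$, the remaining degrees tend to infinity. Let $\bar X,\bar Y$ be the averages of $X_v,Y_v$ over $T$, and put $x=r_j\sin\theta_j$. Lemma A.2 gives
$$\mathbb E\|(\bar X-x)\psi_j\|^2\to0,\qquad\mathbb E\|\bar Y\psi_j\|^2\to0.$$
For $U=e^{i\tau c\cdot Z}$, we have $\bar XU=U(\bar X\cos2b\tau+\bar Y\sin2b\tau)$. Taking expectations in $\psi_j$ yields
$$x\,(1-\cos2b\tau)\,\langle\psi_j|U|\psi_j\rangle\to0\quad\text{in }L^2(d\boldsymbol\theta\,d\tau).$$
The prefactor is a fixed function that is nonzero almost everywhere. Thus the bounded quantity $\langle\psi_j|U|\psi_j\rangle$ tends to zero in measure, and $\mathbb E\,\rho(c,\psi_j)\to0$.

**Case 2: many twins of bounded degree.** Suppose that, along a subsequence, $\operatorname{supp}c$ contains sets $T$ with $|T|\to\infty$ whose vertices all have the same neighbourhood $N$, of size at most a fixed $D$.

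The sets $T$ and $N$ are disjoint. The only part of $H$ acting on $T$ is $(\sum_TZ_v)(\sum_NZ_w)$. Resolving $\sum_NZ_w$ in every layer gives
$$\psi_j=\sum_{h\in\{-D,\dots,D\}^j}\chi_h^{\otimes T}\otimes\xi_h,\qquad\|\xi_h\|\le1,$$
with single-qubit states
$$\chi_h=R(\theta_j)e^{-it_jh_jZ}\cdots R(\theta_1)e^{-it_1h_1Z}R(\theta_0)|0\rangle .$$
These finitely many states do not depend on the graph. For almost every $\boldsymbol\theta$, none of them is an eigenvector of $Z$, as one sees by varying $\theta_j$. The binomial bound then applies to each summand. The triangle inequality gives $\max_m\|\Pi_m\psi_j\|\to0$, and dominated convergence concludes.

**Case 3: neither case occurs along any subsequence.**

Let $D$ be the least positive integer such that $\operatorname{supp}c$ has no $D$ vertices at pairwise distance at least $D$. It is bounded, since Case 1 does not occur. A maximal $D$-separated set then covers $\operatorname{supp}c$ by fewer than $D$ balls of radius $D$.

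Along a subsequence, fix $a\geq1$ such that $S=\{v:|c_v|=a\}$ has at least $s/B$ elements. For $v\in S$, put
$$\kappa_v=\operatorname{sign}c_v,\qquad\nu_v=\kappa_v\mathbf 1_{N(v)}.$$
The vectors $\nu_v$ fall into boundedly many groups of bounded Hamming diameter. Along a subsequence, the distance between any two groups is bounded or tends to infinity. Merging the groups at bounded distance gives a partition $S=S_1\cup\dots\cup S_q$ with bounded diameters and diverging mutual distances. We may assume $|S_1|/s\to w>0$.

Define
$$M_i=\frac1s\sum_{v\in S_i}\kappa_v\sigma_v^{\kappa_v},\qquad\text{so that}\quad\Lambda_a=\sum_iM_i .$$
By Lemma A.3, it suffices to prove $\Pr_{\psi_j}(\Lambda_a=0)=0$. We move this event backwards through the circuit.

*Step 1: crossing a rotation.* Let $M$ be $\Lambda_a$ or $M_1$. Summing over the vertices that occur in $M$, put
$$x=\frac1s\sum\kappa_vX_v,\qquad y=\frac1s\sum Y_v,\qquad z=\frac1s\sum\kappa_vZ_v.$$
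Then $2R(\theta)^\dagger MR(\theta)=x\cos\theta+z\sin\theta+iy$. Comparing moments, the limit law of $2M$ in $\psi_l$ is the law of this expression, with $(x,y,z)$ drawn from $\Pr_{\varphi_l}$ and $\theta$ independent and uniform. The expression vanishes only on a null set of $\theta$ unless $x=y=z=0$. Hence
$$\Pr\nolimits_{\psi_l}(M=0)\le\Pr\nolimits_{\varphi_l}(M=0)\qquad(1\le l\le j).\tag{3}$$

*Step 2: isolating one class.* Choose $v_i\in S_i$. Each $u\in V$ has a *pattern* $(\nu_{v_i}(u))_{i\le q}\in\{0,\pm1\}^q$. Along a subsequence, each pattern occurs either boundedly often or a number of times tending to infinity. Call the latter patterns *frequent*.

Let $\lambda$ be frequent, and consider $\prod_iM_i^{a_i}(M_i^\dagger)^{b_i}$ with $\sum_i(a_i-b_i)\lambda_i\ne0$. Expand this product. Terms with a repeated vertex contribute $O(1/s)$ in norm. The others are monomials, with coefficients of total modulus at most 1.

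For each of these monomials, $A\delta$ agrees with $\sum_i(a_i-b_i)\nu_{v_i}$ outside a set of bounded size. The latter vector is nonzero at every vertex of pattern $\lambda$, so the spreads diverge uniformly. By Lemma A.1 and $\mathrm{AC}(j-1)$, this moment vanishes under $\Pr_{\varphi_j}$.

It follows that the limit law of $(M_i)$ is invariant under $(M_i)\mapsto(e^{i\lambda_i\tau}M_i)$. The same holds for every integer combination $\lambda$ of frequent patterns.

For each $i\ne1$, some frequent pattern has $\lambda_i\ne\lambda_1$, because $\nu_{v_i}$ and $\nu_{v_1}$ are at diverging distance. A generic integer combination therefore has $\lambda_i\ne\lambda_1$ for all $i\neq1$. For this combination, $\tau\mapsto\sum_ie^{i\lambda_i\tau}M_i$ is a nonzero trigonometric polynomial whenever $M_1\ne0$. Averaging over $\tau$ gives
$$\Pr\nolimits_{\varphi_j}(\Lambda_a=0)\le\Pr\nolimits_{\varphi_j}(M_1=0).\tag{4}$$

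*Step 3: crossing an Ising layer.* Along a subsequence, the degrees in $S_1$ are uniformly bounded or all tend to infinity. Put $\nu=0$ in the first situation and $\nu=\nu_{v_1}$ in the second. Either way, $\nu_v-\nu$ has bounded support for $v\in S_1$.

For $\omega$ in a fixed finite set of integers containing all eigenvalues of the operators $(\nu_v-\nu)\cdot Z$, put
$$F_\omega=\frac1s\sum_{v\in S_1}\kappa_v\sigma_v^{\kappa_v}\,\mathbf 1\big[(\nu_v-\nu)\cdot Z=\omega\big].$$
Terms indexed by $u$ and $v$, and their adjoints, commute unless $u=v$, $u\in\operatorname{supp}(\nu_v-\nu)$ or $v\in\operatorname{supp}(\nu_u-\nu)$. There are $O(s)$ such pairs, so $(F_\omega)$ is macroscopic. By (1),
$$e^{itH}M_1e^{-itH}=\Big(\sum_\omega e^{2i\omega t}F_\omega\Big)e^{2it\nu\cdot Z}.$$
The last factor cancels in $M_1M_1^\dagger$. Thus the limit law of $|M_1|^2$ in $\varphi_l$ is that of $|\sum_\omega e^{2i\omega t}F_\omega|^2$, with $(F_\omega)$ drawn from $\Pr_{\psi_{l-1}}$ and $t$ independent and uniform. Since $\sum_\omega F_\omega=M_1$,
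$$\Pr\nolimits_{\varphi_l}(M_1=0)=\Pr\nolimits_{\psi_{l-1}}(\text{all }F_\omega=0)\le\Pr\nolimits_{\psi_{l-1}}(M_1=0).\tag{5}$$

Apply (3) and (4), and then alternate (5) and (3). The result is
$$\Pr\nolimits_{\psi_j}(\Lambda_a=0)\le\Pr\nolimits_{\psi_0}(\text{all }F_\omega=0).\tag{6}$$

*Step 4: the initial state.* For fixed $\theta_0$, the state $\psi_0$ is a product state with $\langle\sigma_v^\pm\rangle=\frac12\sin\theta_0$.

Suppose first that the degrees in $S_1$ diverge. If $\kappa_u\ne\kappa_v$, then $\nu_u$ and $\nu_v$ differ on all of $N(u)\cup N(v)$. So $\kappa$ is eventually constant on $S_1$. The limit law of $|M_1|$ in $\psi_0$ is then that of $\frac w2|\sin\theta_0|$, and the right side of (6) is zero.

Suppose now that the degrees are bounded, so that $\nu=0$. Put $h_v=\sum_{u\in N(v)}Z_u$ and $\alpha_u=|N(u)\cap S_1|/s$, and consider
$$F'=\sum_\omega\omega F_\omega=\frac1s\sum_{v\in S_1}\sigma_v^{\kappa_v}h_v,\qquad W=\frac1s\sum_{v\in S_1}h_v=\sum_u\alpha_uZ_u.$$
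The sum $\sum_u\alpha_u$ is bounded. Hence $\|[W,F']\|=O(1/s)$, and the pair $(F',W)$ is macroscopic. Also
$$\|(F'-\tfrac12\sin\theta_0\,W)\psi_0\|^2=O(1/s).$$
Indeed, the cross term of two distinct non-adjacent vertices $u,v$ vanishes, because qubit $v$ occurs in it only through the centred factor $\sigma_v^{\kappa_v}-\frac12\sin\theta_0$.

Sort the $\alpha_u$ decreasingly. Along a subsequence, the $i$-th largest tends to $\beta_i$ for every $i$, and $\sum_u\alpha_u\to\beta_\infty+\sum_i\beta_i$ with $\beta_\infty\ge0$. The terms of $W$ after the $r$-th have total variance $O(1/r)$. For every $\theta_0$, $W$ therefore converges in law to
$$W_\infty=\beta_\infty\cos\theta_0+\sum_i\beta_i\zeta_i,$$
where the $\zeta_i$ are independent signs of mean $\cos\theta_0$. By dominated convergence of moments, the law of $F'$ under $\Pr_{\psi_0}$ is that of $\frac12\sin\theta_0\,W_\infty$, with $\theta_0$ uniform. There are three possibilities.

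- *Infinitely many $\beta_i$ are positive.* A convergent sum of independent variables has no atom if the product of their largest atoms is zero (Lévy, 1931). So $W_\infty$ has no atom for $\theta_0\notin\pi\mathbb Z$.
- *Finitely many are positive, and $\beta_\infty>0$.* Then $W_\infty$ can vanish for only finitely many $\theta_0$.
- *Exactly $r<\infty$ are positive, and $\beta_\infty=0$.* Then all but $o(s)$ vertices of $S_1$ have their neighbourhood inside a set of $r$ vertices. A positive fraction of them have the same neighbourhood. This is Case 2, which was excluded.

Thus $\Pr_{\psi_0}(F'=0)=0$, and the right side of (6) is again zero. This completes the induction. ∎

### A.4 Proofs of Theorem 4.1 and Corollaries 4.2 and 4.5

**Theorem 4.1.** Put $V_p=\{u,v\}$ and define
$$\mathcal D_j=\{\delta\in\{0,\pm1\}^{V_j}:\|A\delta\|_0\le K_j\},\qquad V_{j-1}=V_j\cup\bigcup_{\delta\in\mathcal D_j}\operatorname{supp}A\delta .$$
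By (1), $O_j$ is supported on $V_j$. Also $|V_{j-1}|\le|V_j|+3^{|V_j|}K_j$.

Choose the thresholds in the order $K_p,\dots,K_1$. When $K_j$ is chosen, the number of monomials in $R(\theta_j)^\dagger O_jR(\theta_j)$, their support sizes and their coefficients are already bounded, independently of $G$ and $\boldsymbol\theta$. By Proposition 4.3 and Lemma A.1, a large enough $K_j$ gives
$$\big\|\langle\psi_j|O_j|\psi_j\rangle-\langle\psi_{j-1}|O_{j-1}|\psi_{j-1}\rangle\big\|_{L^2}\le\varepsilon/p$$
on every graph. Summing over $j$ gives $\|C^G_{uv}-\widetilde C^G_{uv}\|_{L^2}\le\varepsilon$.

The polynomial $\widetilde C^G_{uv}$ is determined by the isomorphism type of the *record*
$$(G[V_0],u,v,\mathcal D_p,\dots,\mathcal D_1).$$
There are finitely many such types. The record is computed by reading boundedly many rows of $A$.

Finally, for $\delta$ supported on named vertices, "$(A\delta)_y\neq0$" is a quantifier-free condition on $y$ and those vertices. A record is therefore defined by the first-order formula asserting that there are distinct vertices, including $u$ and $v$, such that:

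- they induce the prescribed graph;
- $A\delta$ vanishes outside them for each $\delta\in\mathcal D_j$;
- $A\delta$ is nonzero at more than $K_j$ vertices for each other $\delta\in\{0,\pm1\}^{V_j}$. ∎

**Corollary 4.2.** For $u\ne v$, one shot returns $(z_u,z_v)$ with probability
$$\tfrac14(1+z_uC_{uu}+z_vC_{vv}+z_uz_vC_{uv}).$$
For $u=v$, only $C_{uu}$ is involved. Take $k$ at least the number of variables in the formulas of Theorem 4.1. Each correlator then differs between the two triples by at most $2\varepsilon$ in $L^2$. The total variation distance of the records is at most $3n_s\varepsilon$, so we take $\varepsilon=\eta/(3n_s)$. ∎

**Corollary 4.5.** Let $\Delta$ be the degree. The graph and its complement have diameter two, so $\min(\Delta,n-\Delta)\ge\sqrt{n-1}$.

The distance $d$ takes one value on edges and one on non-edges. By the triangle inequality along paths of length two in the graph and in its complement, each value is at most twice the other. The average of $d$ over $V^2$ is $2\Delta(n-\Delta)/n\ge\sqrt{n-1}$. Hence $d(u,v)\ge\frac12\sqrt{n-1}$ for all $u\ne v$, and Lemma A.2 applies. ∎

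### A.5 Proof of Proposition 4.4

We first show that
$$\mathbb E\,\rho(c,\psi_1)=O(\ell^{-1/12})\tag{7}$$
whenever $c$ is a nonzero constant on a set $T$ of size $\ell$.

Let $\mathbf m$ be the average of $(X_v,Y_v,Z_v)$ over $T$, and put $\mu=\cos\theta_0$. The $Z$-spins of $\varphi_1$ are independent, so $\|(m_z-\mu)\varphi_1\|\le\ell^{-1/2}$.

Let $U=R(\theta_1)^\dagger e^{i\tau c\cdot Z}R(\theta_1)$ with $\tau$ uniform. Then $Um_zU^\dagger=\mathbf m\cdot\mathbf e$, where the unit vector $\mathbf e$ is independent of $(\theta_0,t_1)$ and is distributed as
$$\big(\sin\alpha\cos\alpha\,(1-\cos\beta),\ -\sin\alpha\sin\beta,\ \cos^2\alpha+\sin^2\alpha\cos\beta\big)$$
for independent uniform $\alpha,\beta$. This map to the sphere is almost everywhere two-to-one, with Jacobian $J=|\sin\alpha|(1-\cos\beta)$.

Put $h=\ell^{-1/3}$, and let $P_{\mathbf e}$ be the spectral projection of $\mathbf m\cdot\mathbf e$ on $[\mu-h,\mu+h]$. Chebyshev's inequality in the state $U\varphi_1$ gives
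$$|\langle\varphi_1|U|\varphi_1\rangle|\le\|P_{\mathbf e}\varphi_1\|+\ell^{-1/6}.$$

The uniform average of $P_{\mathbf e}$ over the sphere is scalar on each irreducible spin representation of the qubits in $T$. The scalar is the number of eigenvalues in the window, divided by the dimension. The window contains at most $h\ell+1$ eigenvalues, and contains none unless the dimension is at least $(|\mu|-h)\ell$. So the average has norm at most $4h/|\mu|$ when $h\le|\mu|/2$.

Since $\mathbb E(J|\mu|)^{-1/3}<\infty$, the event $J|\mu|<\ell^{-1/4}$ has probability $O(\ell^{-1/12})$. Outside this event we have $1\le\ell^{1/4}|\mu|J$, and $h\le|\mu|/2$ for large $\ell$. Changing variables from $(\alpha,\beta)$ to $\mathbf e$ bounds the remaining contribution to $\mathbb E\|P_{\mathbf e}\varphi_1\|^2$ by $O(\ell^{1/4}h)=O(\ell^{-1/12})$. This proves (7).

Now truncate only the second layer, with threshold $K$. Here the entries of $A\delta$ lie in $\{0,\pm1,\pm2\}$, so Lemma A.1 and (7) give
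$$\|C^G_{uv}-\langle\psi_1|O_1|\psi_1\rangle\|_{L^2}=O(K^{-1/24}),\qquad|V_1|\le2+9K.$$
By (1) and the product form of $\psi_0$, the function $\langle\psi_1|O_1|\psi_1\rangle$ is determined by $(G[V_1],u,v,\mathcal D_2)$ and by the number of vertices outside $V_1$ with each possible neighbourhood in $V_1$. Counting logic expresses these data with $|V_1|+1$ variables. Take $K=\lfloor(k-2)/9\rfloor$; bounded $k$ is absorbed in the constant. ∎

### A.6 Proof of Theorem 4.6

Consider a bipartite graph with the following two sides. One side consists of a set of *sources* and two *probes* $u,v$. The other is a set $W$ of odd size. Each $w\in W$ is adjacent to both probes and to a set $I_w$ of sources of even size. For an assignment $z$ of signs to the sources, put
$$z^I=\prod_{r\in I}z_r,\qquad L(z)=\sum_{w\in W}(-1)^{|I_w|/2}z^{I_w}.$$

**Lemma A.4.** *At $\boldsymbol\theta^*$, we have $C_{uv}=\mathbb E_z\sin^2(2t_2L(z))$, with $z$ uniform.*

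*Proof.* Put $X_W=\sum_{w\in W}X_w$. Pulling $Z_uZ_v$ back through the last two rotations and the second Ising layer gives
$$C_{uv}=\langle\varphi_1|\,e^{it_2(X_u+X_v)X_W}\,Z_uZ_v\,e^{-it_2(X_u+X_v)X_W}\,|\varphi_1\rangle.$$
This observable does not act on the sources, so we may condition on their uniform $Z$-values $z$.

Given also $z_u$ and $z_v$, qubit $w$ is in the state $e^{-i\pi h_wZ/4}|+\rangle$, where $h_w=z_u+z_v+\sum_{r\in I_w}z_r$ is even. This is an eigenstate of $X_w$ with eigenvalue
$$(-1)^{h_w/2}=-z_uz_v(-1)^{|I_w|/2}z^{I_w}.$$
Changing $(z_u,z_v)$ from $(1,1)$ to $(-1,-1)$ multiplies the state of $W$ by $(-1)^{|W|}=-1$. The conditional state is therefore
$$\tfrac12(|00\rangle-|11\rangle)\otimes\xi+\tfrac12(|01\rangle+|10\rangle)\otimes\xi',$$
where $\xi,\xi'$ are orthogonal $X$-basis states and $X_W\xi'=L(z)\xi'$.

The first summand is annihilated by $X_u+X_v$ and contributes $\frac12$. The second contributes $-\frac12\cos(4t_2L(z))$, because $X_u+X_v$ exchanges $|01\rangle+|10\rangle$ and $|00\rangle+|11\rangle$ with a factor 2. The two contributions add up to $\sin^2(2t_2L(z))$. ∎

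**The graphs.** Let $\Gamma$ be a connected cubic graph of treewidth at least $2(k+1)$, on $q=O(k)$ vertices with $4\mid q$. Cubic expanders provide such graphs. Put $m=\lceil\log_2(3q/\varepsilon)\rceil$.

The sources are a vertex $*$ and the triples $(e,b,i)$ with $e\in E(\Gamma)$, $b\in\{0,1\}$ and $1\le i\le m$. The polynomial
$$s_e=\sum_{i=1}^m\frac{z_{e,0,i}-z_{e,1,i}}2\prod_{l<i}\frac{1+z_{e,0,l}\,z_{e,1,l}}2$$
compares the two strings of $e$ lexicographically. It equals $\pm1$ unless they coincide, and changes sign when they are swapped. It has fewer than $2^{m+1}$ monomials, all of odd degree.

For $\gamma\in\{\pm1\}^{V(\Gamma)}$ and $x\in V(\Gamma)$, expand
$$P_x=\gamma_x\,z_*\prod_{e\ni x}s_e=\sum_Ia_{x,I}\,z^I.$$
All sets $I$ that occur have even size. Put $\ell=q\,8^{m+1}+1$ and $\eta=\varepsilon/(2\ell)$.

The number $4\sqrt2$ is a quadratic irrational, so its first $O(1/\eta)$ multiples are $\eta/\pi$-dense modulo 1. For every real $\beta$, we can therefore fix an even integer $0\le\mu(\beta)=O(1/\eta)$ such that $2t_2\mu(\beta)$ is within $\eta$ of $\beta$ modulo $\pi$. We can also fix an odd positive $\mu_0=O(1/\eta)$ such that $2t_2\mu_0$ is within $\eta$ of $0$ modulo $\pi$.

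Define $G_\gamma$ by letting $W$ consist of:

- $\mu_0$ vertices with $I_w=\emptyset$;
- for each $x\in V(\Gamma)$, a *gadget* containing $\mu\big(\frac\pi4(-1)^{|I|/2}a_{x,I}\big)$ numbered vertices with $I_w=I$, for every $I$ with $a_{x,I}\ne0$.

Then $|W|$ is odd, and $G_\gamma$ has $O(\ell/\eta)=O(k^8/\varepsilon^7)$ vertices.

**The correlators.** For every $z$, the quantity $2t_2L(z)$ is within $\varepsilon/2$ of $\frac\pi4\sum_xP_x(z)$ modulo $\pi$.

With probability at least $1-\frac{3q}2\,2^{-m}\ge1-\varepsilon/2$, all $s_e$ equal $\pm1$. In that event $\prod_xP_x=\prod_x\gamma_x$. If exactly $r$ of the $P_x$ are negative, then $\frac\pi4\sum_xP_x=\frac\pi4(q-2r)$. Its squared sine is 0 for even $r$ and 1 for odd $r$.

The function $\sin^2$ is $\pi$-periodic and 1-Lipschitz. Lemma A.4 therefore gives $0\le C_{uv}\le\varepsilon$ if $\prod_x\gamma_x=1$, and $C_{uv}\ge1-\varepsilon$ otherwise. Let $G=G_{\mathbf 1}$ and $G'=G_{\gamma'}$, where $\gamma'$ has exactly one negative entry.

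**WL equivalence.** We follow the cops-and-robber argument of Dawar and Richerby (2007). For $D\subseteq E(\Gamma)$, let $f_D$ swap the two strings of each $e\in D$. This multiplies $P_x$ by $(-1)^{\deg_Dx}$. Call $x$ *twisted* if $\gamma'_x\ne(-1)^{\deg_Dx}$.

Extend $f_D$ to each untwisted gadget by sending the $r$-th copy of $I$ in $G$ to the $r$-th copy of $f_D(I)$ in $G'$. Let it fix $*$, the probes and the $\mu_0$ extra vertices. This gives an isomorphism between $G$ and $G'$ with their twisted gadgets removed. On the gadget of $x$, it depends only on the edges of $D$ at $x$.

For $D=\emptyset$, exactly one vertex is twisted. Regard it as a robber, who moves along a path when that path is added to $D$ modulo 2. A pebble in the gadget of $x$ places a cop on $x$, and a pebble on a source of $e$ places cops on both ends of $e$. Other pebbles place no cops. There are at most $2(k+1)$ cops. A robber can evade $c$ cops forever on a graph of treewidth at least $c$ (Seymour and Thomas, 1993), so the robber has a winning strategy.

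Partition the vertices into *blocks*: the gadgets, the source sets of the edges, and the fixed vertices. After Spoiler lifts a pebble, Duplicator defines her bijection block by block. On each block she uses the map $f_D$ that results from the robber's reply to a pebble landing in that block.

The robber's path avoids the standing cops, so this map agrees with the previous one on all pebbled vertices. The robber ends on a vertex without a cop, so no pebbled gadget is twisted. Every position is therefore a restriction of a single $f_D$, and hence a partial isomorphism. Duplicator wins from the position in which the probes are pebbled, which proves that the two triples are $k$-WL-equivalent. ∎
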